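# Optimal error exponents for multitask estimation and tracking over asynchronous networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mean-square analyses suggest that diffusion networks lose little when links fail and agents turn off at random. In this work, we ask how unlikely a large error can be made under these conditions, by any strategy. For Gaussian regression data, Bernoulli asynchronous events, and tasks in a compact symmetric convex set, the best error exponent of each agent is given by a minimum cut. Our main result is a linear diffusion scheme that attains the optimal exponent at all agents simultaneously, on every connected graph, with one $L\times(L+1)$ matrix per cluster on each link. It requires white regressors, known bounds on the distances between tasks, equal failure probabilities in the two directions of each link, and a prescribed, sufficiently fine accuracy. Under the same assumptions, we find the optimal exponent for tracking slowly drifting tasks. In contrast, under independent one-way failures, the exponent of small-step diffusion LMS can be below the optimum by a factor proportional to the network size.**

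## I. Introduction

In a multitask network, clusters of agents estimate distinct but related parameter vectors from streaming data. The multitask diffusion LMS algorithm [1] was analyzed in [2], [3] under random link failures and random agent activity, following the single-task theory of [4]. These studies measure the effect of asynchronous events through the first two moments of the error. For small step-sizes, those moments barely register long outages, which are exponentially rare. Large errors are exponentially rare as well, so outages can determine how often they occur.

Error exponents of diffusion over fixed networks were obtained in [5]. For random networks, consensus+innovations recursions match a fusion center when the connectivity exceeds a threshold [6], and the probability of slow consensus is governed by a minimum cut [7]. Node-specific bounds, tight in several cases, are given in [8]. All of these results describe a given recursion. In a different setting, max-flow exponents are achieved in [9] for relaying a message from one source to one destination, with protocols built for that pair. To our knowledge, no diffusion-type scheme has been shown to be optimal among all strategies for arbitrary graphs and failure rates.

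In this work, we identify the optimal exponent (Theorem 1) and construct a diffusion scheme that attains it under Assumption 2 below (Theorem 2). We then treat drifting tasks under the same assumption (Theorem 3). The main new idea concerns failed links. In [2], an agent gives the weight of a failed link to itself. Here, an agent with a silent link discounts its state at a rate proportional to $\log(1/\text{failure probability})$. An energy inequality then shows that the information lost in an outage is compensated by the improbability of that outage, for every cut at once. In Theorem 2, no agent computes a cut or a route.

Several other ingredients are known. Conserving mass under packet loss is the idea behind [10], [11], and our retransmission rule is a form of the alternating bit protocol [12]. Two-point bounds and triangular weights come from minimax linear estimation [13]. Estimation by pairwise tests goes back to Le Cam and Birgé.

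**Notation.** The symbols $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the Euclidean, sum and maximum norms. We write $e_k$ for a coordinate vector, $\mathbb 1$ for the all-ones vector, and $(\cdot)^+$ for the entrywise positive part.

## II. Asynchronous Multitask Diffusion with Discounting

### A. Network model

We consider a connected network of $N\ge2$ agents with edge set $\mathcal E$, grouped into $Q$ clusters. At time $i$, agent $j$ is on with probability $q_j\in(0,1]$, as indicated by $\beta_j(i)\in\{0,1\}$. When it is on, it observes $x_j(i)\in\mathbb R^L$ and

$$d_j(i)=x_j^\top(i)w_j^\star+z_j(i).\tag{1}$$

The task $w_j^\star$ is the same within each cluster. Every agent then sends a message to each neighbor. The message from $\ell$ to $j$ arrives with probability $p_{\ell j}\in(0,1)$, and the sender is not told the outcome. As in the Bernoulli model of [2], an agent that is off still communicates.

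*Assumption 1:* (Independence) The regressors $x_j(i)\sim\mathcal N(0,R_{x,j})$, the noises $z_j(i)\sim\mathcal N(0,\sigma_{z,j}^2)$ with $\sigma_{z,j}>0$, the indicators $\beta_j(i)$, and the states of the edges are mutually independent over time and space. The two directions of one edge at one instant may have any joint law. ■

A *strategy* is any rule for forming messages and estimates from what an agent has seen. It may use the graph, the statistics, and unlimited memory and message lengths. Given an accuracy $\varepsilon>0$ and a set $\mathcal W$ of admissible tasks, let $P_k(T)$ be the supremum over $\mathcal W$ of the probability that the error of agent $k$ at time $T$ exceeds $\varepsilon$. The *exponent* of agent $k$ is the limit of $-T^{-1}\log P_k(T)$.

We measure the reliability of a link, and of the links entering a set $S$ of agents, by

$$\kappa_{\ell j}\triangleq-\log(1-p_{\ell j}),\qquad \kappa(S)\triangleq\sum_{\ell\notin S,\ j\in S}\kappa_{\ell j},\tag{2}$$

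where the sum runs over neighbors. The information of agent $j$ about a displacement $v\in\mathbb R^L$ is

$$I_j(v)\triangleq-\log\mathbb E\exp\Big(-\frac{\beta_j(x_j^\top v)^2}{2\sigma_{z,j}^2}\Big)=-\log\Big(1-q_j+\frac{q_j}{\sqrt{1+v^\top R_{x,j}v/\sigma_{z,j}^2}}\Big).\tag{3}$$

For nonnegative numbers $\gamma=(\gamma_1,\dots,\gamma_N)$, let

$$\Phi_k[\gamma]\triangleq\min_{S\ni k}\Big\{\kappa(S)+\sum_{j\in S}\gamma_j\Big\}.\tag{4}$$

The diffusion scheme needs the following additional structure. Conditions (a) and (b) hold in the experiments of [2].

*Assumption 2:* (Setting of the algorithm)

(a) The two directions of each edge $e$ have the same success probability. We write $\kappa_e$ for their reliability.

(b) $R_{x,j}=\sigma_{x,j}^2I_L$ with $\sigma_{x,j}>0$.

(c) $\mathcal W=\{w:\|w_j-w_\ell\|\le\Delta_{j\ell}\text{ for all }j,\ell\}$, where $\Delta$ is a known pseudometric that vanishes within clusters. The value $\infty$ is allowed for unrelated tasks.

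(d) $\varepsilon^2\sigma_{x,j}^2\le2\sigma_{z,j}^2$ for all $j$. ■

Under Assumption 2, we define

$$t_j\triangleq(\varepsilon-\Delta_{jk})^+,\qquad\gamma_j\triangleq I_j(t_je_1),\qquad\varphi_k(\varepsilon)\triangleq\Phi_k[\gamma].\tag{5}$$

The numbers $t_j$ and $\gamma_j$ depend on $k$ only through its cluster.

### B. The algorithm

The whole network runs one copy of the following recursion for each cluster. Agent $j$ holds an $L\times(L+1)$ matrix $s_j$. Each edge $e$ carries a *token* $s_e$ of the same size, which travels back and forth. All these matrices start at zero.

To move the token over a lossy edge, each endpoint stores one numbered packet and sends it at every instant. The initial numbers are 0 and 1, and the token is the packet with the larger number. An agent that receives a packet numbered one above its own has received the token. It adopts that packet and increases its number by one. Other packets are ignored, and numbers modulo 3 suffice.

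Time is divided into blocks of length $b$, and we set $\alpha=b^{-3}$. Step 1 is performed at every instant. Steps 2–4 are performed at the end of each block $n$.

1. *Combination.* Agent $j$ replaces $s_j$ and the tokens it has just received by their common average.

2. *Accumulation.* Each agent $k$ of the target cluster adds $s_k$ to a matrix $U_k$, initially zero.

3. *Discounting.* Agent $j$ *flags* each incident edge on which it received the token at most once during the block. It multiplies its stored packets by $1-\alpha/b$ and multiplies $s_j$ by $1-\alpha c_j(n)$, where
$$c_j(n)\triangleq\frac1b+\gamma_j+\sum_{e\text{ flagged by }j}\kappa_e.\tag{6}$$

4. *Adaptation.* Agent $j$ adds to $s_j$ the matrix
$$Y_j(n)\triangleq\frac{t_j}{\sigma_{z,j}^2}\sum_{i\in\text{block }n}\beta_j(i)\,x_j(i)\,[\,x_j^\top(i),\ d_j(i)\,].\tag{7}$$

Writing $U_k=[G,\ g]$, agent $k$ outputs any solution $\widehat w_k$ of $G\widehat w_k=g$. Apart from $b$ and $\varepsilon$, an agent uses only its own statistics, the reliabilities of its own edges, and its task distance to the target cluster.

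## III. Large-deviation performance analysis

### A. The best possible exponent

We start with a bound on all strategies. Fix $S\ni k$ and two admissible configurations $\pm v$ with $\|v_k\|_\infty>\varepsilon$. With probability $e^{-T\kappa(S)}$, no message enters $S$ up to time $T$. On this event, the estimate of agent $k$ depends on the tasks only through the data of $S$.

Let $f_\pm$ be the densities of the data collected by $S$ at one instant. No estimate is within $\varepsilon$ of both $v_k$ and $-v_k$, so the two error probabilities add up to at least

$$e^{-T\kappa(S)}\int\min(f_+^{\otimes T},f_-^{\otimes T}).$$

Chernoff's theorem [14] states that $T^{-1}$ times the logarithm of this integral converges to $\min_{0\le s\le1}\log\int f_+^sf_-^{1-s}$. The function being minimized is convex and symmetric about $s=1/2$, where it equals $-\sum_{j\in S}I_j(v_j)$. Hence, for either the maximum or the Euclidean error norm, every sequence of strategies satisfies

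$$\limsup_{T\to\infty}-\frac1T\log P_k(T)\le\Phi_k[(I_j(v_j))_j].\tag{8}$$

For achievability, we shall use the following union bound. Let $F$ be a random function on a bounded subset of $\mathbb R^r$. Suppose that its Lipschitz constant is at most a fixed multiple of $\sum_{i\le T}\sum_j(\|x_j(i)\|^2+z_j^2(i))$, and that $\mathbb Ee^{F(v)}\le B$ for every $v$. Then

$$\mathbb P\{F(v)\ge0\text{ for some }v\}\le CT^{2r}B+Ce^{-T^2/C},\tag{9}$$

with $C$ independent of $T$ and $B$. Indeed, the last term bounds the probability that the Lipschitz constant exceeds $T^2$. Outside that event, $F\ge-1$ at some point of a $T^{-2}$-net of size $O(T^{2r})$, and Markov's inequality applies at each point.

Suppose now that $\mathcal W$ is compact, convex and symmetric, and let all agents forward everything they know. Agent $k$ forms

$$J(w)=\sum\frac{(d_j(i)-x_j^\top(i)w_j)^2}{4\sigma_{z,j}^2}$$

over the samples available to it. Call $w\in\mathcal W$ *unbeaten* if $J(w)<J(w')$ for all $w'\in\mathcal W$ with $\|w'_k-w_k\|_\infty>2\varepsilon$. The $k$-th blocks of two unbeaten points differ by at most $2\varepsilon$ in each coordinate. The agent outputs the coordinatewise midpoint of their range, or zero if there is no unbeaten point.

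An error larger than $\varepsilon$ implies that $w^\star$ is beaten. In that case, $F(v)\triangleq J(w^\star)-J(w^\star+2v)\ge0$ for some $v\in\mathcal W$ with $\|v_k\|_\infty>\varepsilon$. Each sample contributes $(\xi z-\xi^2)/\sigma_{z,j}^2$ to $F(v)$, where $\xi=x_j^\top(i)v_j$. If $S(i)$ is the set of agents whose time-$i$ data can reach $k$ by time $T$, then

$$\mathbb E\{e^{F(v)}\mid\text{links}\}=\exp\Big(-\sum_{i\le T}\sum_{j\in S(i)}I_j(v_j)\Big).$$

These sets are nested, with $S(T+1)=\{k\}$, so there are at most $(T+1)^N$ possible sequences. In each sequence, $S(i)=S(i+1)$ for at least $T-N$ values of $i$. At each such time, all links entering $S(i)$ must fail. Summing over the sequences gives

$$\mathbb Ee^{F(v)}\le(T+1)^N\exp\big(-(T-N)\Phi_k[(I_j(v_j))_j]\big).$$

Together with (8) and (9), this proves the following result.

*Theorem 1:* (Optimal exponent) Let Assumption 1 hold, and let $\mathcal W$ be compact, convex and symmetric, with $\|v_k\|_\infty>\varepsilon$ for some $v\in\mathcal W$. For errors in the maximum norm, the best exponent of agent $k$ over all strategies is

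$$\inf\big\{\Phi_k[(I_j(v_j))_j]:\ v\in\mathcal W,\ \|v_k\|_\infty>\varepsilon\big\}.\tag{10}$$

■

Theorem 1 allows arbitrary covariances and unequal directions. It covers bounded tasks under a bound on the quadratic regularizer of [2]. However, the strategy in its proof keeps separate information about every agent. We now show that this is unnecessary under Assumption 2.

### B. Weights produced by the algorithm

This subsection is deterministic. Fix the link outcomes, a horizon $T=mb$, and an agent $k$ of the target cluster. The numbers $\gamma_j$ and $\kappa_e$ in (6) may be any nonnegative numbers for which $\Phi\triangleq\Phi_k[\gamma]>0$. Let

$$M\triangleq N+|\mathcal E|,\qquad K\triangleq\sum_e\kappa_e,\qquad\Lambda\triangleq M+2K+\sum_j\gamma_j,$$

and assume $b\ge4\Lambda^2$. An index $a$ ranges over both agents and edges. Set $c_e(n)=1/b$, $Y_e(n)=0$, and $C(n)=\mathrm{diag}\{c_a(n)\}$. Then $\Phi\le\Lambda$, $\mathrm{tr}\,C(n)\le\Lambda$, and $\alpha\Lambda\le1$.

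Step 1 averages over disjoint groups of indices, so it acts as a doubly stochastic orthogonal projection on $\mathbb R^M$. Let $W(n)$ be the product of the $b$ projections in block $n$. The algorithm reads

$$s(n)=(I-\alpha C(n))W(n)s(n-1)+Y(n),\qquad U_k=\sum_{n=1}^m[W(n)s(n-1)]_k.\tag{11}$$

Define nonnegative vectors backward in time by $\omega(m)=0$ and

$$\omega(n-1)=W^\top(n)\big(\omega(n)+\alpha f(n)\big),\qquad f(n)\triangleq\Phi e_k-C(n)\omega(n).\tag{12}$$

Telescoping $\sum_a\omega_a(n)s_a(n)$ yields

$$\alpha\Phi\,U_k=\sum_{n=1}^m\sum_j\omega_j(n)Y_j(n).\tag{13}$$

Thus $G\widehat w_k=g$ is the normal equation of a weighted least-squares problem, and in particular it has a solution. The weights depend on the link outcomes, but not on the data or on agent activity.

We need two inequalities. First, let $y\ge0$. Integrating (4) over the level sets $\{j:y_j>\lambda\}$ for $0\le\lambda<y_k$ gives

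$$\Phi y_k\le\sum_j\gamma_jy_j+\sum_{e=\{j,\ell\}}\kappa_e|y_j-y_\ell|.\tag{14}$$

Second, fix a block, drop the index $n$, and let $D(y)\triangleq\|y\|^2-\|W^\top y\|^2$ for any $y$. By Pythagoras' theorem, $D(y)$ is the sum of the squared increments as the $b$ projections are applied to $y$. Every intermediate vector is therefore within $\sqrt{bD(y)}$ of $y$.

If agent $j$ receives the token of $e$ during the block, entries $j$ and $e$ agree in one intermediate vector, so $|y_j-y_e|\le\sqrt{2bD(y)}$. If one endpoint does not flag $e$, it received the token twice, and the other endpoint received it in between. Hence

$$|y_j-y_\ell|\le3\sqrt{bD(y)}\quad\text{unless }\{j,\ell\}\text{ is flagged at both ends.}\tag{15}$$

Below, we write $\omega=\omega(n)$, $\omega'=\omega(n-1)$ and $\zeta=\omega+\alpha f$.

*Boundedness.* We show by backward induction that

$$\|(\omega-\mathbb 1)^+\|^2\le\frac{7\Lambda^2}{2b}<1.$$

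This holds at $n=m$. Suppose it holds for $\omega$, and let $y=(\zeta-\mathbb 1)^+$. The entries of $y$ are at most 2, and $\omega_a\ge1+y_a-\alpha\Phi$ wherever $y_a>0$. By convexity,

$$\|y\|^2-\|(\omega-\mathbb 1)^+\|^2\le2\alpha y^\top f\le2\alpha\Big(\Phi y_k-\sum_ac_ay_a\Big)-\frac{2\alpha}b\|y\|^2+4\alpha^2\Lambda^2.$$

Apply (14), using $|y_j-y_\ell|\le y_j+y_\ell$ on edges flagged at both ends and (15) on the others. The expression in parentheses is then at most $3K\sqrt{bD(y)}$.

Jensen's inequality gives $(\omega'-\mathbb 1)^+\le W^\top y$, so $\|(\omega'-\mathbb 1)^+\|^2\le\|y\|^2-D(y)$. Since $6\alpha K\sqrt{bD}-D\le9\alpha^2K^2b$ and $K\le\Lambda/2$, we obtain

$$\Big(1+\frac{2\alpha}b\Big)\|(\omega'-\mathbb 1)^+\|^2\le\|(\omega-\mathbb 1)^+\|^2+7\alpha^2\Lambda^2b.\tag{16}$$

The last term equals $(2\alpha/b)\cdot7\Lambda^2/(2b)$, which closes the induction. In particular, $0\le\omega_a\le2$ and $\|f\|_1\le3\Lambda$.

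*Energy balance.* Since $W$ is doubly stochastic, $\|\mathbb 1-\omega'\|^2=\|\mathbb 1-\zeta\|^2-D(\zeta)$. Expanding $\zeta$ and rearranging gives

$$\Phi=\Phi\omega_k+\sum_ac_a\omega_a(1-\omega_a)+\frac{\|\mathbb 1-\omega\|^2-\|\mathbb 1-\omega'\|^2}{2\alpha}+\frac\alpha2\|f\|^2-\frac{D(\zeta)}{2\alpha}.\tag{17}$$

We bound $\Phi\omega_k$ by (14) and substitute (6). The terms containing $\gamma_j$ add up to $\gamma_jh(\omega_j)$, where

$$h(\omega)\triangleq2\omega-\omega^2.$$

The terms containing $1/b$ add up to at most $M/(4b)$.

Let $X_e$ indicate that $e$ is flagged by at least one endpoint. If $e=\{j,\ell\}$ is flagged at both ends and $\omega_j\ge\omega_\ell$, the coefficient of $\kappa_e$ is

$$\omega_j-\omega_\ell+\omega_j(1-\omega_j)+\omega_\ell(1-\omega_\ell)=1-(1-\omega_j)^2-\omega_\ell^2\le X_e.\tag{18}$$

This identity is the reason for the discount rate (6). On every other edge, (15) bounds the coefficient by $X_e+3\sqrt{bD(\zeta)}+3\alpha\Lambda$.

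The error terms therefore total at most

$$\frac M{4b}+3K\sqrt{bD(\zeta)}-\frac{D(\zeta)}{2\alpha}+3\alpha K\Lambda+\frac92\alpha\Lambda^2\le\frac M{4b}+\alpha\Lambda^2\Big(\frac{9b}8+6\Big)\le\frac Mb.$$

Finally, we sum (17) over the blocks. The squared norms telescope, and $\|\mathbb 1-\omega(m)\|^2=M$. This leads to the following result.

*Lemma 1:* (Information–outage balance) Let $b\ge4\Lambda^2$. For every sequence of link outcomes, the weights in (13) lie in $[0,2]$ and satisfy

$$\sum_{n=1}^m\Big(\sum_j\gamma_jh(\omega_j(n))+\sum_e\kappa_eX_e(n)\Big)\ge m\Phi-\frac{mM}b-\frac{Mb^3}2.\tag{19}$$

■

### C. Error probability of the algorithm

Let Assumptions 1 and 2 hold. In preparation for tracking, we allow any $t_j\in[0,\varepsilon]$ with $t_k>0$, and set $\gamma_j=I_j(t_je_1)$. We also allow deterministic time-varying tasks that satisfy, for some $w^\circ$,

$$\|w_j^\star(i)-w^\circ\|\le\varepsilon-t_j\quad\text{whenever }t_j>0.\tag{20}$$

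For constant tasks and the choice (5), this holds with $w^\circ=w_k^\star$.

Rescale $[G,\ g]$ to equal $\alpha\Phi U_k$, which does not change the estimate. For a unit vector $u$, define

$$F(u)\triangleq u^\top\big(g-G(w^\circ+\varepsilon u)\big).\tag{21}$$

If $\widehat w_k=w^\circ+\rho u$ with $\rho>\varepsilon$, then $F(u)=(\rho-\varepsilon)u^\top Gu\ge0$. By (9), it suffices to bound $\mathbb Ee^{F(u)}$.

Condition on the links and consider one sample with $t_j>0$, omitting its indices. Write

$$w^\circ+\varepsilon u-w_j^\star(i)=\lambda u+y,\qquad y\perp u.$$

By (20), $(\varepsilon-\lambda)^2+\|y\|^2\le(\varepsilon-t)^2$. It follows that $\lambda\ge t$ and $\|y\|^2\le2(\varepsilon-t)(\lambda-t)$.

With $\xi=u^\top x$, the sample contributes $\beta\omega t\,\xi(z-x^\top y-\lambda\xi)/\sigma_z^2$ to $F(u)$. The variable $z-x^\top y$ is Gaussian and independent of $\xi$. Given $\beta$ and $\xi$, the logarithm of the exponential moment of this contribution is therefore $\beta\xi^2$ times

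$$\frac{\omega^2t^2(\sigma_z^2+\sigma_x^2\|y\|^2)}{2\sigma_z^4}-\frac{\omega t\lambda}{\sigma_z^2}\le-\frac{h(\omega)t^2}{2\sigma_z^2}+\frac{\omega t(\lambda-t)}{\sigma_z^2}\Big(\frac{\omega t(\varepsilon-t)\sigma_x^2}{\sigma_z^2}-1\Big).$$

The last term is nonpositive by Assumption 2(d), since $\omega\le2$ and $t(\varepsilon-t)\le\varepsilon^2/4$.

Because $h(\omega)\in[0,1]$, Jensen's inequality and (3) bound the exponential moment of the sample by $e^{-\gamma_jh(\omega)}$. Multiplying over the samples gives

$$\mathbb E\{e^{F(u)}\mid\text{links}\}\le\exp\Big(-b\sum_n\sum_j\gamma_jh(\omega_j(n))\Big).$$

It remains to average over the links. The direction in which a token must travel is determined by the past. By Assumption 2(a), its crossings thus form an i.i.d. Bernoulli sequence, independently for different edges.

Crossings alternate between the endpoints, so a flag requires at most three crossings in the block. This has probability at most $\binom b3e^{-(b-3)\kappa_e}$. Each edge and block therefore contributes a factor of at most

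$$1+\binom b3e^{3\kappa_e}\le b^3e^{3\kappa_e}$$

to $\mathbb E\exp\big(b\sum_{n,e}\kappa_eX_e(n)\big)$. Using Lemma 1 and $M+3K+3|\mathcal E|\log b\le4\Lambda\log b$, we get

$$\mathbb Ee^{F(u)}\le\exp\Big(-T\Phi+4\Lambda T\frac{\log b}b+\frac{Mb^4}2\Big).\tag{22}$$

The Lipschitz condition of (9) holds uniformly over the tasks, by (20) and $\omega\le2$.

For the converse, take $\varepsilon'>\varepsilon$ and $v_j=(\varepsilon'-\Delta_{jk})^+e_1$. The configurations $\pm v$ are admissible by the triangle inequality. Applying (8) and letting $\varepsilon'\downarrow\varepsilon$ bounds every exponent by $\varphi_k(\varepsilon)$. We have proved our main result.

*Theorem 2:* (Optimality of discounted diffusion) Let Assumptions 1 and 2 hold. For every agent $k$, every $b\ge4\Lambda^2$, every multiple $T$ of $b$, and all tasks in $\mathcal W$, the algorithm satisfies

$$\mathbb P\{\|\widehat w_k-w_k^\star\|>\varepsilon\}\le CT^{2L}\exp\Big(-T\varphi_k(\varepsilon)+4\Lambda T\frac{\log b}b+\frac{Mb^4}2\Big),\tag{23}$$

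where $C$ does not depend on $T$, $b$ or the tasks. With $b=\lceil T^{1/5}\rceil$, and the estimate taken at the last completed block, every agent has exponent

$$\varphi_k(\varepsilon)=\min_{S\ni k}\Big\{\kappa(S)+\sum_{j\in S}I_j\big((\varepsilon-\Delta_{jk})^+e_1\big)\Big\}.$$

No strategy has a larger exponent at any agent. ■

We next examine typical errors, when distinct clusters are at distance $\Delta_{j\ell}\ge\varepsilon$. Then $t_j=\varepsilon$ in the cluster of $k$, and $t_j=0$ elsewhere. For $b=\lceil T^{1/5}\rceil$, the probability that any flag is raised tends to zero.

Without flags, the recursion does not involve the numbers $\kappa_e$. We may then apply Lemma 1 with every $\kappa_e$ replaced by $\sum_j\gamma_j$, which makes $\Phi=\sum_j\gamma_j$ and only rescales the weights. Inequality (19) becomes

$$\sum_{n,j}\gamma_j(1-\omega_j(n))^2\le\frac{mM}b+\frac{Mb^3}2=o(m).$$

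Let $H=\sum_jq_j\sigma_{x,j}^2/\sigma_{z,j}^2$, summed over the cluster of $k$. The weights are bounded, so $G/T\to\varepsilon HI_L$ in probability. Given the links, activity and regressors, $(g-Gw_k^\star)/\sqrt T$ is centered Gaussian, and its covariance tends to $\varepsilon^2HI_L$ in probability. Slutsky's lemma gives the following result.

*Corollary 1:* (Asymptotic efficiency) Under the conditions of Theorem 2, let $b=\lceil T^{1/5}\rceil$ and let $\Delta_{j\ell}\ge\varepsilon$ between distinct clusters. Then $\sqrt T(\widehat w_k-w_k^\star)$ converges in law to $\mathcal N(0,H^{-1}I_L)$. This covariance is the Cramér–Rao bound for the pooled data of the cluster. ■

### D. Tracking behavior

Suppose that the tasks follow an unknown deterministic trajectory in $\mathcal W$, with $\|w_j^\star(i+1)-w_j^\star(i)\|\le\delta$. Define the best steady-state error probability by

$$\mathcal P_k(\delta)\triangleq\inf_{\text{strategies}}\ \limsup_{\tau\to\infty}\ \sup_{\text{trajectories}}\mathbb P\{\|\widehat w_k(\tau)-w_k^\star(\tau)\|>\varepsilon\}.$$

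*Achievability.* Fix an integer $\nu\ge3$ and use frames of length $T\sim\varepsilon/(\nu\delta)$. We take $T\le\varepsilon/(\nu\delta)$ to be a multiple of $b\sim T^{1/5}$. In each frame, restart one copy of the algorithm for each accuracy

$$y_r=\varepsilon-(r+1)\varepsilon/\nu,\qquad r=1,\dots,\nu-2.$$

At time $\tau$, let $U_k^{(r)}$ be the output of copy $r$ in the $r$-th most recent complete frame. Agent $k$ forms $[G,\ g]=\sum_r\alpha\varphi_k(y_r)U_k^{(r)}$ and solves $G\widehat w_k=g$.

In frame $r$, the tasks are within $\varepsilon-y_r$ of their current values. Hence (20) holds with $w^\circ=w_k^\star(\tau)$ and $t_j=(y_r-\Delta_{jk})^+$. The function (21) is a sum of independent terms, one per frame, each satisfying (22).

By (9), the error probability is at most $\exp(-T\sum_r\varphi_k(y_r)+o(T))$. Since $\varphi_k$ is nondecreasing,

$$\frac\varepsilon\nu\sum_r\varphi_k(y_r)\ge\int_0^{\varepsilon(1-2/\nu)}\varphi_k(y)\,dy.$$

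*Converse.* We first recall a standard nesting argument [15]. Let $\Psi_y(S)$ be the expression minimized in $\varphi_k(y)$. For $y'<y$, submodularity of cuts and monotonicity of the information terms give

$$\Psi_{y'}(S\cup S')+\Psi_y(S\cap S')\le\Psi_{y'}(S')+\Psi_y(S).$$

If $S$ minimizes $\Psi_y$ and $S'$ minimizes $\Psi_{y'}$, then $S\cup S'$ also minimizes $\Psi_{y'}$.

Fix $\varepsilon'>\varepsilon$ and consider the two admissible trajectories

$$w_j^\star(i)=\pm(\varepsilon'-\Delta_{jk}-\delta|\tau-i|)^+e_1.$$

Count frames $r=0,\dots,\nu-1$ of length $T=\lceil\varepsilon'/(\nu\delta)\rceil$ backward from $\tau$. Let $y_r'=\varepsilon'(1-r/\nu)$, and choose minimizers $S_0\subseteq S_1\subseteq\cdots$ of $\Psi_{y_r'}$.

With probability $\exp(-T\sum_r\kappa(S_r))$, no message enters $S_r$ during frame $r$, for every $r$. By nesting, only the data of $S_r$ from frame $r$ can then influence agent $k$. Data older than these frames have the same law under both trajectories.

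In frame $r$, we raise the amplitude at agent $j$ to $(y_r'-\Delta_{jk})^+$. This can only help a test, since the original data can be simulated by scaling and adding noise. Grouping one instant from each frame now gives $T$ i.i.d. observations.

The argument for (8) shows that the worst-case error probability is at least $\exp(-T\sum_r\varphi_k(y_r')-o(T))$. We let $\delta\to0$, then $\nu\to\infty$ and $\varepsilon'\downarrow\varepsilon$.

*Theorem 3:* (Optimal tracking exponent) Under Assumptions 1 and 2,

$$\lim_{\delta\to0}-\delta\log\mathcal P_k(\delta)=\int_0^\varepsilon\varphi_k(y)\,dy.\tag{24}$$

With $\nu-2$ copies of the algorithm per cluster, all agents simultaneously attain at least the integral up to $\varepsilon(1-2/\nu)$, provided that each agent $k$ is given the numbers $\varphi_k(y_r)$. ■

## IV. Comparison with Existing Strategies

The exponent $\varphi_k(\varepsilon)$ is nondecreasing in every success probability and in the closeness of the tasks. This agrees with the trends simulated in [2]. It equals the fusion-center value $\sum_j\gamma_j$ exactly when $\kappa(S)\ge\sum_{j\notin S}\gamma_j$ for every $S\ni k$.

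For a single cluster, the algorithm of [2] is

$$\begin{aligned}\psi_\ell(i+1)&=w_\ell(i)+\mu_\ell(i)\beta_\ell(i)x_\ell(i)\big(d_\ell(i)-x_\ell^\top(i)w_\ell(i)\big),\\ w_k(i+1)&=\sum_\ell a_{\ell k}(i)\psi_\ell(i+1).\end{aligned}\tag{25}$$

A working link has a fixed positive weight, a failed link has weight zero, and $a_{kk}(i)\ge0$ takes the remainder. Let the two directions of each edge fail independently, as in [2]. Initialize at zero and take $\|w^\star\|=2\varepsilon$.

Condition on some agent $j$ being off and receiving nothing up to time $T$. Its estimate stays at zero. Let $\theta(i)$ collect the conditional means of $\|w_\ell(i)\|$ for $\ell\ne j$. For deterministic step-sizes in $[0,\mu_0]$, there is a constant $c$ such that

$$\theta(i+1)\le B\big((1+c\mu_0)\theta(i)+c\mu_0\mathbb 1\big).$$

Here $B$ is the transposed mean combination matrix, with row and column $j$ removed. Its spectral radius is below one because the network is connected.

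For small $\mu_0$, all entries of $\theta(i)$ therefore stay below $\varepsilon/2$. By Markov's inequality, any fixed convex combination of an agent's iterates has norm less than $\varepsilon$ with conditional probability at least $1/2$. Its error then exceeds $\varepsilon$.

*Proposition 1:* (Weakest-agent bound) In the setting just described, there is $\mu_0>0$ such that, for all deterministic step-sizes in $[0,\mu_0]$ and all agents $j,k$,

$$P_k(T)\ge\tfrac12(1-q_j)^Te^{-T\kappa(\{j\})}.\tag{26}$$

This holds for the Euclidean error of the last iterate and of any deterministic time average. ■

As an example, consider a clique of $N-1$ agents with one pendant agent. Let all agents have the same information $\gamma$ and activity probability $q<1$, and let all edges have reliability $\kappa$. Theorem 2 gives each clique agent an exponent of at least $(N-1)\min(\gamma,\kappa)$. Under (25) with small step-sizes, every exponent is at most $\kappa-\log(1-q)$, for any choice of positive weights.

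Symmetric combination matrices do not remove the gap by themselves. Consider the recursion of [8] on the same graph, with symmetric failures, estimating the mean of unit-variance Gaussian data. If a clique agent is isolated during the last $sT$ instants, its conditional variance is at least $s/T$. Its exponent is thus at most

$$\min_{0<s\le1}\Big\{sN\kappa+\frac{\varepsilon^2}{2s}\Big\}=O(\sqrt N).$$

The proof of Theorem 2 applies unchanged to this constant scalar regressor, with $\gamma=\varepsilon^2/2$, and gives an exponent of order $N$.

## V. Conclusion

In this paper, we determined the optimal error exponent of Gaussian multitask regression under Bernoulli asynchronous events. Under Assumption 2, a linear diffusion scheme attains it at every agent, and a bank of such schemes approaches the optimal tracking exponent. The scheme uses link-specific messages and is tuned to a prescribed accuracy. Its finite-horizon bound (23) is informative only for long horizons. It remains open whether messages and per-link memory of size independent of $N$ suffice for arbitrary regression covariances, or when the two directions of a link have different failure probabilities.

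## References

[1] J. Chen, C. Richard, and A. H. Sayed, "Multitask diffusion adaptation over networks," *IEEE Trans. Signal Process.*, vol. 62, no. 16, 2014.

[2] R. Nassif, C. Richard, A. Ferrari, and A. H. Sayed, "Performance analysis of multitask diffusion adaptation over asynchronous networks," in *Proc. Asilomar Conf. Signals, Syst., Comput.*, 2014.

[3] R. Nassif, C. Richard, A. Ferrari, and A. H. Sayed, "Multitask diffusion adaptation over asynchronous networks," arXiv:1412.1798.

[4] X. Zhao and A. H. Sayed, "Asynchronous adaptation and learning over networks, Parts I–III," arXiv:1312.5434, 1312.5438, 1312.5439.

[5] V. Matta, P. Braca, S. Marano, and A. H. Sayed, "Diffusion-based adaptive distributed detection: Steady-state performance in the slow adaptation regime," arXiv:1401.5742.

[6] D. Bajović, D. Jakovetić, J. Xavier, B. Sinopoli, and J. M. F. Moura, "Distributed detection via Gaussian running consensus: Large deviations asymptotic analysis," *IEEE Trans. Signal Process.*, vol. 59, no. 9, 2011.

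[7] D. Bajović, J. Xavier, J. M. F. Moura, and B. Sinopoli, "Consensus and products of random stochastic matrices: Exact rate for convergence in probability," arXiv:1202.6389.

[8] D. Bajović, "Inaccuracy rates for distributed inference over random networks with applications to social learning," arXiv:2208.05236.

[9] Y. H. Ling and J. Scarlett, "Maxflow-based bounds for low-rate information propagation over noisy networks," *IEEE Trans. Inf. Theory*, 2024.

[10] C. N. Hadjicostis, N. H. Vaidya, and A. D. Domínguez-García, "Robust distributed average consensus via exchange of running sums," *IEEE Trans. Autom. Control*, vol. 61, no. 6, 2016.

[11] A. Spiridonoff, A. Olshevsky, and I. Ch. Paschalidis, "Robust asynchronous stochastic gradient-push: Asymptotically optimal and network-independent performance for strongly convex functions," arXiv:1811.03982.

[12] K. A. Bartlett, R. A. Scantlebury, and P. T. Wilkinson, "A note on reliable full-duplex transmission over half-duplex links," *Commun. ACM*, vol. 12, no. 5, 1969.

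[13] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, vol. 22, no. 1, 1994.

[14] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, no. 4, 1952.

[15] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, vol. 26, no. 2, 1978.
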